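# Ill-Conditioned Finite Sums: The Price of Adaptivity to Diagonal Scalings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-coordinate step-sizes are added to variance-reduced methods in the hope of matching the best rescaling of the coordinates without knowing it. We determine how far this is possible for a strongly convex average of $n$ smooth convex functions. Let $\kappa$ be the condition number after the best rescaling. In the ill-conditioned regime $n\le\kappa$, a known rescaling gives the complexity $\sqrt{n\kappa}\log(1/\varepsilon)$. We prove that with an unknown one, every randomized first-order method needs $\Omega(\sqrt n\,\kappa\log(1/\varepsilon))$ queries in high dimension. A loopless method attains this bound after a preprocessing of $\tilde O(\kappa)$ queries. More generally, we find the complexity, up to logarithms, for every $n$, every $\kappa$ and every bound on the ratio between coordinate scales. Finally, if each function is itself strongly convex, $\tilde O((n+\kappa^{5/4})\log(1/\varepsilon))$ queries suffice. The two usual strong convexity assumptions thus have polynomially different complexities once the scaling is unknown.

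## I. Introduction

This paper concerns the minimization of an average
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
of smooth convex functions, where the cost is the number of computed gradients $\nabla f_i(x)$. If $f$ is strongly convex with condition number $\kappa$, SVRG [2] and SAGA [3] need $O((n+\kappa)\log(1/\varepsilon))$ gradients. Acceleration lowers this to $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ [4], [5], which is essentially optimal [6].

These bounds depend on the units in which the coordinates are measured. A diagonal change of variables can reduce $\kappa$ by orders of magnitude, but the right one is rarely known. Batardière and Kwon [1] combine diagonal AdaGrad [7] with loopless variance reduction in order to learn it. Their experiments favor the diagonal variant, although their guarantee for it is worse than for the scalar one. They propose acceleration and the strongly convex case as next steps. One question underlies these points:

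*If $\kappa$ is the condition number after the best diagonal rescaling, how many gradients are needed when that rescaling is unknown?*

**Contributions.** Suppose that the coordinate scales are known up to a factor $\rho$, and set
$$\Gamma=\sqrt{\kappa\,\min(n,\kappa)\,\min(\rho,\kappa)}.$$
Theorem 1 gives the lower bound $\Omega(n+\Gamma\log(1/\varepsilon))$ for all randomized algorithms. Theorem 2 gives the upper bound $O((n+\Gamma)\log(1/\varepsilon))$, plus a preprocessing of $\tilde O(\kappa)$ queries when $\rho>8\kappa$. The main case is $n\le\kappa$, where conditioning dominates the cost. There the results have three consequences.

- For $\rho\ge\kappa$, the complexity is $\sqrt n\,\kappa\log(1/\varepsilon)$, up to the preprocessing. Every adaptive method loses a factor $\sqrt\kappa$ against the best-scaled accelerated method. It even loses $\sqrt n$ against best-scaled SAGA.
- For $\rho\le\kappa$, the complexity is $\Theta(\sqrt{n\rho\kappa}\log(1/\varepsilon))$. This is the rate of acceleration with a scalar step-size, so per-coordinate step-sizes gain at most a constant in the worst case.
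- If each $f_i$ is strongly convex, Theorem 3 achieves $\tilde O(\kappa^{5/4}\log(1/\varepsilon))$. This beats the general lower bound for $n\gg\sqrt\kappa$. With a known scaling, the extra assumption brings no such gain [6].

**Related work.** Adaptivity to a scalar smoothness coefficient is compatible with variance reduction [1], [8] and with acceleration [9]. For a single function, multidimensional backtracking [10] competes with the best diagonal preconditioner in $O(\sqrt d\,\kappa\log(1/\varepsilon))$ steps, plus $\tilde O(d)$ backtracking steps. Online scaling [11] reaches the rate $1-1/\kappa$ asymptotically, and [12] extends that framework to SGD and SVRG with strongly convex components. For a matrix, rescaling by the diagonal at most squares the best diagonal condition number [13]. Lower bounds on the price of adaptivity to scalar parameters appear in [14].

Our lower bound uses Nesterov's chain [15] and the flat zones of [6]. Randomly owned edges also appear in the nonconvex construction of [16]. The usual direct sum of $n$ single-function instances cannot give Theorem 1: each would have condition number $\kappa/n$, for a total cost $\tilde O(n+\kappa)$. The main new device restores the strong convexity that flat zones destroy, without exposing the hidden coordinates.

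## II. Setting

We write $\|x\|_H^2=\langle x,Hx\rangle$ and $D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$. Let $\kappa,\rho\ge1$.

**Assumption 1** (Convexity and smoothness). There is a diagonal matrix $H$ with $I\preceq H\preceq\rho I$ such that $0\le D_{f_i}(y,x)\le\frac12\|y-x\|_H^2$ for all $i,x,y$.

**Assumption 2** (Strong convexity of the average). For the same $H$, $D_f(y,x)\ge\frac1{2\kappa}\|y-x\|_H^2$ for all $x,y$.

The algorithm knows $n,d,\kappa,\rho$ but not $H$. A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Let $x^\star$ be the minimizer and $f^\star=f(x^\star)$. An *$\varepsilon$-solution* is a point with $f(x)-f^\star\le\varepsilon(f(0)-f^\star)$.

## III. The price of an unknown scaling

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n,\rho\ge1$, $\kappa\ge C_0$, $0<\varepsilon\le c_0$ and $d\ge(\kappa/\varepsilon)^{C_0}$. Suppose that a randomized algorithm makes at most $T$ queries and returns an $\varepsilon$-solution with probability at least $2/3$ on every problem satisfying Assumptions 1 and 2. Then*
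$$T\ge c_0\big(n+\Gamma\log(1/\varepsilon)\big).$$

We now construct the hard instance. It has $b$ distinct components and depends on positive integers $b,m,r,K$ and a small $\tau\in(0,1)$. Put $k=Kr$ and $\mu=2^{-10}r^{-2}$.

**Cells.** Take $k$ disjoint blocks of $N$ coordinates, with $N$ a multiple of $20bm$. The *mass* of a subset $A$ of a block is $\pi_A=|A|/N$. In each block, draw independently and uniformly:

- a sign $s_q$ for each coordinate $q$;
- a partition into one *soft* cell of mass $9/10$ and *stiff* cells $(h,l)$, for $0\le h\le b$ and $1\le l\le m$, of mass $\omega_h/(20m)$, where $\omega_0=1$ and $\omega_h=1/b$ for $h\ge1$;
- *owners* $o_1,\dots,o_m\in\{1,\dots,b\}$.

The cells $(h,1),\dots,(h,m)$ form *chain* $h$. Each cell has a linear form $y_A(x)=\frac{\sqrt N}{|A|}\sum_{q\in A}s_qx_q$. We write $t$ for that of the soft cell, and set
$$y_{h,0}=0,\qquad e_{h,l}=y_{h,l}-y_{h,l-1},\qquad a=\sum_A\pi_Ay_A,\qquad p=\tfrac9{10}(t-y_{0,m}).$$
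The form $a$ has norm one and depends only on the signs. A block index $j$ is added when needed.

Let $P$ be the orthogonal projection onto the span of the signed indicators of all cells, so that $\|Px\|^2=\sum_A\pi_Ay_A^2$, summed over all blocks. Let $\Pi$ be the projection onto the stiff coordinates.

The next block will be driven by $p$, which stays negligible until cell $(0,m)$ is found. The cells of chain $0$ can only be found in order, each by querying its owner. A block therefore costs about $bm$ queries.

**Restoring curvature.** For $w\ge0$, define the convex functions
$$\varphi_w(u)=\tfrac12(|u|-w)_+^2,\qquad\psi_w(u)=\tfrac12u^2-\varphi_w(u),$$
and note that $|\psi_w'|\le w$. The flat zone of $\varphi_w$ hides cells, but has no curvature. Component $i$ compensates through its own chain $i$. With $\gamma_l=m/(2m-l)$ and a width $W\ge0$, let
$$u_{i,l}=\sqrt{m+\gamma_l}\;e_{i,l}+\frac{\gamma_l\,(y_{i,l-1}-c')}{\sqrt{m+\gamma_l}},\qquad S_i=\frac{c'^2}4+\sum_{l=1}^m\varphi_{W/\sqrt m}(u_{i,l}),$$
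$$G_i=\min_{c,c'\in\mathbb R}\Big\{\tfrac9{20}(t-c)^2+\sum_{A\text{ stiff}}\pi_A\psi_W(y_A-c)+\psi_{W/10}(c-c')+\tfrac1{20}S_i\Big\}.\tag{1}$$
Cells whose value is near $t$ are tied to $c$. They receive curvature from the term $c'^2/4$ as long as the last cell of chain $i$ is also near $t$.

**The components.** Given further widths $w_{h,l}\ge0$ in each block, let
$$E_i=m\sum_l\varphi_{w_{i,l}}(e_{i,l})+bm\sum_{l:\,o_l=i}\varphi_{w_{0,l}}(e_{0,l}).$$
Writing $\mathbf w$ for the vector of all widths, including $W$, define
$$F_i(x,\mathbf w)=\frac\mu2\|x\|^2+\frac12\|x-Px\|^2-a_1+\sum_{j<k}\varphi_W(a_{j+1}-p_j)+\sum_{j\le k}\Big[G_i+E_i+\tfrac{41}{42}\psi_W(a)\Big]_j.$$

It remains to choose the widths. Fix a smooth odd function $\chi$ with $0\le\chi'\le1$, equal to the identity on $[0,\frac12]$ and constant on $[1,\infty)$. Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac13,\frac13)$. For $x\ne0$, let $W=\tau\|x\|$. In each block, let $\hat c$ be the unique root of
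$$\tfrac9{10}(\hat c-t)+\sum_{A\text{ stiff}}\pi_AW\chi\big((\hat c-y_A)/W\big)=0,\tag{2}$$
and set
$$\theta_{h,l}=\theta\Big(\frac{y_{h,l}-\hat c}W\Big),\qquad\Theta=\theta\Big(\frac1b\sum_{h=1}^b(1-\theta_{h,m})\Big),\qquad w_{h,l}=\tau^3\|x\|\,\Theta\prod_{l'\ge l}\theta_{h,l'}.$$
A flat zone thus closes when a later cell of its chain moves away from $t$, or when many chains have their last cell away from $t$. With $\mathbf w(0)=0$, the components are $f_i(x)=F_i(x,\mathbf w(x))$ for $1\le i\le b$.

**Remark 1.** The instances share the same initial gap $\Delta$ and satisfy $\|x^\star\|_H^2\le2\kappa\Delta$. Taking $\rho=\kappa$ and $\varepsilon=c_0$ gives a result for the convex setting of [1]. If $\|x^\star\|_H\le R$ for an unknown diagonal $H$, absolute accuracy $\epsilon$ requires $\Omega(\sqrt n\,R^2/\epsilon)$ queries once $R^2/\epsilon$ exceeds a constant multiple of $n$. A dimension-free guarantee in terms of $\|x^\star\|_H$ therefore cannot be accelerated beyond the $\sqrt n/\epsilon$ dependence found in [1].

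## IV. Loopless variance reduction with a learned scaling

**Learning the scales.** When $\rho>8\kappa$, we first reduce the uncertainty on $H$. We apply the random diagonal estimator of [17] to a Gaussian smoothing of $f$.

> **Algorithm 1.** Set $s_j^2=1/\rho$ for all $j$. Repeat $\lceil\log_2\rho\rceil$ times:
> 1. A sample is $Y=\zeta\odot s\odot\big(\nabla f_i(s\odot\zeta)-\nabla f_i(s\odot\zeta')\big)$, where $i$ is uniform, $\zeta,\zeta'\sim\mathcal N(0,I)$, and all three are independent.
> 2. Form $\lceil8\log(10d\lceil\log_2\rho\rceil)\rceil$ independent means of $\lceil256\kappa\rceil$ samples each.
> 3. Double $s_j^2$ if coordinate $j$ is at most $2$ in a majority of the means.

**Lemma 1.** *Under Assumptions 1 and 2, with probability at least $9/10$, Algorithm 1 ends with $1\le H_{jj}s_j^2\le8\kappa$ for all $j$.*

After the change of variables $x\mapsto s\odot x$, we may thus assume $\rho\le8\kappa$. Denote the cost of this step by $\Sigma$. It is $O(\kappa\log\rho\,\log(d\log\rho))$, and $0$ if $\rho\le8\kappa$ from the start.

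**A recursively updated snapshot.** The next method is a loopless Katyusha scheme [4], [5] whose snapshot gradient is updated by the SARAH recursion [18]. We state it for a general average $\Phi=\frac1n\sum_i\Phi_i$.

> **Algorithm 2.** The inputs are $x_0$, $L,\kappa\ge1$, $\nu\in(0,1]$, and $b$ with $1\le\nu b\le\kappa$. Set
> $$\alpha=\tfrac12\sqrt{\tfrac{\nu b}{L\kappa}},\quad\beta=\tfrac\nu2,\quad\gamma=\tfrac1{8L},\quad B=\lceil560\nu\kappa\rceil,\quad T=\lceil64\sqrt{\nu bL\kappa}\rceil.$$
> Start from $y=z=w=x_0$ and $\tilde g=\nabla\Phi(x_0)$. Repeat $T$ times:
> 1. Set $x=\alpha z+\beta w+(1-\alpha-\beta)y$.
> 2. Draw $i$ uniformly and set $g=\tilde g+\nabla\Phi_i(x)-\nabla\Phi_i(w)$.
> 3. Set $y^+=x-\gamma g$ and $z^+=z-(\gamma/\alpha)g$.
> 4. With probability $1/b$, set $w^+=y^+$ and add to $\tilde g$ the mean of $\nabla\Phi_{i'}(y^+)-\nabla\Phi_{i'}(w)$ over $B$ fresh uniform indices, or over all indices if $n\le B$. Otherwise keep $w$ and $\tilde g$.
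>
> Return the average of $y_0,\dots,y_{T-1}$.

**Theorem 2.** *Let $\varepsilon\le1/2$. Under Assumptions 1 and 2, the scaling step followed by restarts of Algorithm 2 returns an $\varepsilon$-solution with probability at least $2/3$ in*
$$\Sigma+O\big((n+\Gamma)\log(1/\varepsilon)\big)$$
*queries.*

For $n\ge\kappa\ge\rho$, the term $\Gamma=\kappa\sqrt\rho$ is a non-quadratic analogue of the least-squares rate of [19].

**Remark 2.** The parameters need not be known. Suppose only that $R^{-1}I\preceq H\preceq RI$ for an unknown $R\ge4$. For integers $u,v\ge1$, run a copy of the method on $2^{2^v}f$ with $\kappa=2^u$ and $\rho=2^{2^{v+1}}$. Give it a share of the queries proportional to $(uv)^{-2}$, evaluate $f$ after each restart, and keep the best point. This anytime method needs $\tilde O((n+\kappa\sqrt{\min(n,\kappa)})\log(1/\varepsilon))$ queries, where $\tilde O$ hides logarithms of $\kappa$, $d$ and $R$.

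**Strongly convex components.** If every $f_i$ is strongly convex, a random component can serve as a mirror map. We use it in the contracting proximal scheme of [20] and solve the subproblems with Algorithm 2.

**Theorem 3.** *Let $\varepsilon\le1/2$. Suppose that Assumption 1 holds and that each $f_i$ satisfies the inequality of Assumption 2. Then an $\varepsilon$-solution can be found with probability at least $2/3$ in*
$$\Sigma+O\big((n+\kappa^{5/4}\log^2(2\kappa))\log(1/\varepsilon)\big)$$
*queries.*

## V. Conclusion and perspectives

For ill-conditioned finite sums, not knowing the best diagonal scaling replaces $\sqrt{n\kappa}$ by $\sqrt n\,\kappa$. A scale search followed by a loopless method attains this rate.

Several questions remain. For strongly convex components, Theorem 1 with identical components gives $\Omega(\kappa\log(1/\varepsilon))$ when $\rho\ge\kappa$, and we do not know whether the exponent $5/4$ is optimal. When $n>\Gamma$, our bounds differ by the factor $\log(1/\varepsilon)$ on the term $n$. Finally, the hard instances are non-quadratic and of large polynomial dimension, so better bounds may hold for least squares or for small $d$.

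## Appendix A. Proofs

### Lower bound

In this part $f=\frac1b\sum_{i\le b}f_i$. The letter $M$ denotes a fixed polynomial in $kbm$, independent of $N$ and $\tau$, which may be enlarged from line to line.

**Lemma 2.** *Let $W>0$ and let $(c,c')$ attain the minimum in (1). Then $|\hat c-t|\le W/9$ and $|c-t|\le2W/9$. If $|y_{i,m}-t|\le W/2$, then $|c-c'|<W/10$.*

*Proof.* The stiff cells have total mass $1/10$, and $|\chi|\le1$, so (2) gives the first bound. Optimality in $c$ gives $\frac9{10}|c-t|\le\frac W{10}+\frac W{10}$.

By Lemma 5, $S_i=\frac m2\sum_le_{i,l}^2+\frac12(y_{i,m}-c')^2-\sum_l\psi_{W/\sqrt m}(u_{i,l})$. Since $|\partial_{c'}u_{i,l}|\le1/\sqrt m$,
$$|\partial_{c'}S_i-(c'-y_{i,m})|\le W.$$
Suppose $c'-c\ge W/10$. Optimality in $c'$ then gives $\partial_{c'}S_i=-2W$. But
$$\partial_{c'}S_i\ge c-y_{i,m}-W\ge-\big(\tfrac29+\tfrac12+1\big)W>-2W.$$
The case $c-c'\ge W/10$ is symmetric. ∎

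**Lemma 3** (Freezing the widths). *Each $f_i$ is differentiable, and for all $x,x'$,*
$$\big\|\nabla f_i(x')-\nabla f_i(x)-\nabla_xF_i(x',\mathbf w(x))+\nabla_xF_i(x,\mathbf w(x))\big\|\le M\tau\|x'-x\|,$$
$$\|\nabla f_i(x)-\nabla_xF_i(x,0)\|\le M\tau\|x\|.$$

*Proof.* The forms $y_A$ have norm $\pi_A^{-1/2}\le M$. The function $(u,w)\mapsto\varphi_w(u)$ has a Lipschitz gradient on $\{w\ge0\}$. The objective in (1) is $\frac1{40}$-strongly convex in $(c,c')$, so its minimizer is $M$-Lipschitz in $(x,W)$. By the envelope theorem, $\nabla F_i$ is jointly $M$-Lipschitz on $\{\mathbf w\ge0\}$. Also $\nabla_{\mathbf w}F_i(0,0)=0$.

The left side of (2) has derivative at least $9/10$ in $\hat c$. Hence $\hat c/W$ is a smooth function of $(y_A/W)_A$, with first and second derivatives bounded by $M$. At $\|x\|=1$, the functions $\theta_{h,l}$ and $\Theta$ therefore have first derivatives at most $M/\tau$ and second derivatives at most $M/\tau^2$. By homogeneity,
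$$\|D\mathbf w(x)\|\le M\tau,\qquad\|D^2\mathbf w(x)\|\le M\tau/\|x\|.$$

Now $\nabla f_i(x)=\nabla_xF_i(x,\mathbf w(x))+D\mathbf w(x)^\top\nabla_{\mathbf w}F_i(x,\mathbf w(x))$ for $x\ne0$. Since $\|\nabla_{\mathbf w}F_i(x,\mathbf w(x))\|\le M\|x\|$, the last term is $M\tau$-Lipschitz when extended by $0$ at the origin. Differentiability at $0$ follows from $f_i+a_1=O(\|x\|^2)$. Both inequalities follow. ∎

We fix $M\ge100m$ for which Lemma 3 holds, and set $\tau=\varepsilon\mu^2/(8M)$ and $\sigma=\tau^4$. In particular $M\tau\le\mu/2$.

**Proposition 1** (Curvature). *For an absolute constant $C_1$ and all $x,v$,*
$$0\le2D_{f_i}(x+v,x)\le C_1\big(\|v\|^2+bm^2\|\Pi v\|^2\big),\qquad2D_f(x+v,x)\ge\tfrac\mu2\|v\|^2+\tfrac19\|\Pi v\|^2.$$

*Proof.* Fix $\mathbf w\ge0$. The function $F_i(\cdot,\mathbf w)-\frac\mu2\|\cdot\|^2$ is convex, since $G_i$ is a partial minimum of a jointly convex function.

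For the upper bound, $\varphi_w$ and $\psi_w$ have second derivative at most $1$. In each block,
$$\sum_le_{h,l}^2\le4\sum_ly_{h,l}^2\le\frac{80m}{\omega_h}\sum_{A\text{ stiff}}\pi_Ay_A^2.$$
Summed over the blocks, the terms $E_i$ thus have curvature $O(bm^2)\|\Pi v\|^2$ in direction $v$. The links between blocks have curvature $O(\|v\|^2+m\|\Pi v\|^2)$. For fixed $(c,c')$, Lemma 5 bounds the curvature of the objective in (1) by the quadratic form
$$\sum_A\pi_Ay_A^2+\tfrac1{20}\Big(m\sum_le_{i,l}^2+y_{i,m}^2\Big).$$
This bound passes to $G_i$, because an infimum of concave functions is concave. Lemma 3 then gives the claim on $f_i$.

For the lower bound, fix $x\ne0$ and freeze $\mathbf w=\mathbf w(x)$. In a block, call cell $(h,l)$ *anchored* if $w_{h,l}=0$, and *free* otherwise.

*Anchored cells* form a prefix of each chain. On that prefix, $\frac1b\sum_iE_i$ contains the exact quadratic $\frac{\omega_hm}2\sum_le_{h,l}^2$. Since $y_{h,l}^2\le m\sum_{l'\le l}e_{h,l'}^2$, these terms have curvature at least $20\sum_{\text{anchored}}\pi_Ay_A(v)^2$.

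*Free cells* exist only if $\Theta>0$, and they satisfy $|y_A-t|<W/3+W/9<W/2$. Moreover, $\Theta>0$ implies $\theta_{i,m}>0$, hence $|y_{i,m}-t|<W/2$, for more than $2b/3$ indices $i$. For such an $i$, Lemma 2 gives $|y_A-c|<W$ for every free cell, and $|c-c'|<W/10$. Near $(x,c,c')$, the objective in (1) is therefore a convex function plus one half of the quadratic form
$$\sum_{\text{free}}\pi_A(y_A-c)^2+(c-c')^2+\frac{c'^2}{40}\ \ge\ \sum_{\text{free}}\pi_A\Big[(y_A-c)^2+\frac{10}{41}c^2\Big]\ \ge\ \frac16\sum_{\text{free}}\pi_Ay_A^2.$$
The minimizer is continuous in $x$, so $G_i-\frac1{12}\sum_{\text{free}}\pi_Ay_A^2$ is convex near $x$.

Averaging over $i$ and adding $\frac12\|x-Px\|^2$, we find that $\frac1b\sum_iF_i(\cdot,\mathbf w)$ has curvature at least $\mu\|v\|^2+\frac19\|\Pi v\|^2$ near $x$. By Lemma 3, the Lipschitz function $s\mapsto\langle\nabla f(x+sv),v\rangle$ has derivative at least $\frac\mu2\|v\|^2+\frac19\|\Pi v\|^2$ almost everywhere, on every line. Integration concludes. ∎

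Let $K$ be the largest integer with $4^{-K-5}>\varepsilon$. For small $c_0$, we have $K\ge2$ and $K=\Omega(\log(1/\varepsilon))$.

**Lemma 4.** *No $\varepsilon$-solution $x$ satisfies $|a_j(x)|\le\sigma\|x\|$ for all $j>k-r$.*

*Proof.* By Lemma 5, $q=\frac1b\sum_iF_i(\cdot,0)$ is the quadratic
$$q=\frac\mu2\|x\|^2+\frac12\|x-Px\|^2-a_1+\frac12\sum_{j<k}(a_{j+1}-p_j)^2+\frac12\sum_j\mathcal E_j,$$
where $\mathcal E=m\sum_le_{0,l}^2+\frac{21m}{20b}\sum_{h\ge1}\sum_le_{h,l}^2$. Let $\bar x$ minimize $q$ and put $\bar a_j=a_j(\bar x)$. Let $Q_j$ collect the quadratic terms that involve only blocks $j,\dots,k$.

These blocks interact with the rest of $q$ only through $a_j$. So $\bar x$ minimizes $Q_j$ under the constraint $a_j=\bar a_j$. Compare it with the point in the range of $P$ that vanishes on stiff cells and has $a_{j+s}=(1-\sqrt\mu)^s\bar a_j$. This gives
$$Q_j(\bar x)\le2\sqrt\mu\,\bar a_j^2=\frac{\bar a_j^2}{16r}.$$
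Since $-\min q=Q_1(\bar x)=\bar a_1/2>0$, it follows that $\bar a_1\ge8r$.

In each block, $|p-a|\le\frac9{10}|y_{0,m}|+\sum_{\text{stiff}}\pi_A|y_A|\le\sqrt{\mathcal E}$. Therefore $\sum_{s\ge j}(\bar a_{s+1}-\bar a_s)^2\le4Q_j(\bar x)$. By Cauchy–Schwarz, $|\bar a_{j+s}-\bar a_j|\le|\bar a_j|/2$ for $s\le r$. Hence $\bar a_j\ge2^{-K}\bar a_1$ for all $j\le k$.

By strong convexity, the ball of radius $4/\mu$ contains $\bar x$ and every point with $f(x)\le f(0)=0$. On this ball, Lemma 3 gives $|f-q|\le8M\tau/\mu^2=\varepsilon$. An $\varepsilon$-solution thus satisfies
$$q(x)-\min q\le2\varepsilon+\varepsilon(\bar a_1/2+\varepsilon)\le\varepsilon\bar a_1.$$
If also $|a_j(x)|\le4\sigma/\mu\le2^{-K-1}\bar a_1$ on the last $r$ blocks, then
$$q(x)-\min q\ge\tfrac\mu2\,r\,4^{-K-1}\bar a_1^2\ge4^{-K-5}\bar a_1>\varepsilon\bar a_1,$$
a contradiction. ∎

We next disclose the instance gradually. At any time one block $J$ is *current*, starting with $J=1$. Earlier blocks are fully disclosed, and nothing is disclosed about later ones. In block $J$, the signs and a prefix of each chain are disclosed. The other stiff cells are *hidden*.

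A query to component $i$ triggers the following steps in block $J$:

1. The first hidden cell of chain $i$, if there is one, is disclosed.
2. For the first hidden cell $(0,l)$, it is disclosed whether $o_l=i$. If so, that cell is disclosed.
3. If $(0,m)$ is now disclosed, or if at least $bm/4$ queries were made while $J$ was current, the block is *closed*. It is fully disclosed and block $J+1$ becomes current.

Call $x$ *typical* if $x=0$, or if both conditions below hold in the state preceding the query:

- $|y_A-t|<\sigma\|x\|$ for every hidden cell of block $J$;
- $|y_A|<\sigma\|x\|$ for every cell, soft or stiff, of the later blocks.

**Proposition 2** (Simulation). *At a typical point, $f_i(x)$ and $\nabla f_i(x)$ are given by formulas that involve only the data disclosed after the query.*

*Proof.* At $0$, the answer is $(0,-\nabla a_1)$. The nonzero typical points form an open set, so it suffices to treat values. "Hidden" refers to the state before the query. We use the identity
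$$\tfrac9{20}(t-c)^2+\sum_{\text{stiff}}\pi_A\psi_W(y_A-c)=\tfrac12\sum_A\pi_Ay_A^2-ca+\tfrac12c^2-\sum_{\text{stiff}}\pi_A\varphi_W(y_A-c).\tag{3}$$
Summed over the blocks, the first term on the right combines with $\frac12\|x-Px\|^2$ into $\frac12\|x\|^2$.

*Widths in block $J$.* By Lemma 2, hidden cells satisfy $|y_A-\hat c|<W/4$. Hence $\hat c$ is the unique root of
$$\hat c-a+\sum_{A\text{ disclosed}}\pi_A\big[W\chi((\hat c-y_A)/W)-(\hat c-y_A)\big]=0,$$
and $\theta_A=1$ for hidden cells. Fewer than $bm/4$ queries have been made in this block, so fewer than $b/4$ chains are fully disclosed. Thus $\Theta=1$, and all widths are determined.

*The term $E_i$.* If cell $(h,l-1)$ is hidden, then $|e_{h,l}|<2\sigma\|x\|<\tau^3\|x\|=w_{h,l}$, and the corresponding term vanishes. The other terms involve only cells and owners known after steps 1 and 2.

*The term $G_i$.* At the minimizer, hidden cells satisfy $|y_A-c|<W$, so their terms in the last sum of (3) vanish nearby. If $(i,l-1)$ is hidden, so is $(i,m)$, and Lemma 2 gives $|c'-t|<W/3$. Then
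$$\sqrt m\,|u_{i,l}|\le W/3+(3m+2)\sigma\|x\|<W,$$
so this term of $S_i$ also vanishes nearby. Deleting all these terms leaves an objective that is convex in $(c,c')$ and agrees with the original near its minimizer. The minimum is unchanged. Apart from the first term of (3), it now involves only disclosed data.

*Later blocks.* The same estimates apply to every cell and every $l\ge1$. Hence $E_i=0$ and
$$G_i-\tfrac12\sum_A\pi_Ay_A^2=\min_{c,c'}\Big\{-ca+\tfrac12c^2+\tfrac12(c-c')^2+\tfrac1{80}c'^2\Big\}=-\tfrac{41}{84}a^2.$$
This cancels $\frac{41}{42}\psi_W(a)$.

*Links.* Cell $(0,m)$ of block $J$ is hidden, so $|a_{j+1}-p_j|<3\sigma\|x\|<W$ for $j\ge J$. These links vanish, and the earlier ones are known. ∎

**Proof of Theorem 1.** Let $\kappa'=2^{-13}\kappa/C_1$, which is at least $1$ for large $C_0$. Choose
$$b=\min(n,\lfloor\kappa'\rfloor),\qquad m=\lfloor\sqrt{\kappa'/b}\rfloor,\qquad r=\lfloor\sqrt{\min(\rho,\kappa')}\rfloor.$$
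Then $kbm=\Omega(\Gamma\log(1/\varepsilon))$.

*The assumptions hold.* Let $H$ equal $r^2$ on stiff coordinates and $1$ elsewhere, and let $\Lambda=2C_1\kappa'/r^2$. Take $\lfloor n/b\rfloor$ copies of each $f_i/\Lambda$, and complete them with zero functions. Proposition 1 gives Assumption 1. The average is $f/\Lambda$ times a factor in $[\frac12,1]$, so its curvature is at least $\frac\mu{4\Lambda}H=H/\kappa$. This is Assumption 2. It therefore suffices to show that $T\le kbm/160$ queries to $f_1,\dots,f_b$ are not enough.

Run the algorithm against the oracle that always answers with the formulas of Proposition 2, with any fixed convention where they are undefined. Stop if all blocks are closed. This run depends only on the random bits of the algorithm and on the disclosed data. Given its history, the undisclosed cells of block $J$ form a uniform partition of the remaining coordinates, and later blocks keep their initial law.

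*All points are typical.* Fix the history and the next point $x$. In a later block, the random signs give $\mathbb E[y_A^2]\le\|x\|^2/|A|$. In block $J$, the undisclosed cells are sampled without replacement from at least $9N/10$ coordinates. Their forms have a common mean and variance at most $\frac{10}9\|x\|^2/|A|$.

Every cell has $|A|\ge N/(20bm)$. By Chebyshev's inequality and a union bound, some $N$ polynomial in $kbm/\sigma$ makes all queries and the output typical with probability at least $9/10$. Then $kN\le(\kappa/\varepsilon)^{C_0}$ for large $C_0$, and any extra coordinates belong to no cell. On this event, the simulated run is the true run.

*Few blocks are closed.* The owner tested in step 2 is uniform among the indices not yet excluded. While fewer than $b/2$ are excluded, a test succeeds with probability at most $2/b$. At most $2T/b$ successes can follow $b/2$ or more failures on the same cell. So the expected number of successes is at most $4T/b$.

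Closing a block takes $m$ successes or $bm/4$ queries. The expected number of closed blocks is thus at most $8T/(bm)\le k/20$. With probability at least $9/10$, fewer than $k/2\le k-r$ are closed, and then $J\le k-r$.

On the intersection of the two events, Lemma 4 shows that the output is not an $\varepsilon$-solution. The success probability on the random instance is therefore at most $1/5$.

*The term $n$.* Take $f_i(x)=\frac12\|x\|^2-\xi\mathbf 1_{\{i=\iota\}}x_1$, with a uniform index $\iota$ and a uniform sign $\xi$. An $\varepsilon$-solution reveals $\xi$. With at most $n/4$ queries, $\xi$ is guessed with probability at most $5/8<2/3$. ∎

### Upper bounds

**Proof of Lemma 1.** Put $\eta_j=H_{jj}s_j^2$, and suppose that $\eta_j\le8\kappa$ for all $j$ at the start of a round. Let $Q$ be the Hessian of $\zeta\mapsto f_i(s\odot\zeta)$, which exists almost everywhere. Then $0\preceq Q\preceq8\kappa I$, so $Q_{jj}^2\le(Q^2)_{jj}\le8\kappa Q_{jj}$. Lemma 7 gives
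$$q_j:=\mathbb EY_j=\mathbb EQ_{jj}\in[\eta_j/\kappa,\eta_j],\qquad\mathbb EY_j^2\le4\,\mathbb E(Q^2)_{jj}+4\,\mathbb EQ_{jj}^2\le64\kappa q_j.$$

If $\eta_j\le1$, then $q_j\le1$. If $\eta_j\ge4\kappa$, then $q_j\ge4$. In both cases, Chebyshev's inequality puts each mean on the wrong side of $2$ with probability at most $1/4$. By Hoeffding's inequality and a union bound, all these majorities are correct, over all rounds, with probability at least $9/10$.

On that event, $\eta_j$ doubles whenever $\eta_j\le1$ and never when $\eta_j\ge4\kappa$. It starts in $[1/\rho,1]$, so it ends in $[1,8\kappa]$. ∎

**Proposition 3.** *Suppose that $I\preceq H\preceq LI$ and that, for all $x,y$,*
$$\tfrac1{2\kappa}\|y-x\|_H^2\le D_\Phi(y,x)\le\tfrac L2\|y-x\|^2,$$
$$\tfrac1n\sum_i\|\nabla(\Phi_i-\Phi)(y)-\nabla(\Phi_i-\Phi)(x)\|_{H^{-1}}^2\le2\nu D_\Phi(y,x).$$
*Then the output $\bar y$ of Algorithm 2 satisfies $\mathbb E\Phi(\bar y)-\Phi^\star\le\frac14(\Phi(x_0)-\Phi^\star)$. Its expected cost is $n+O\big(T(1+\min(n,B)/b)\big)$.*

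*Proof.* The cost is immediate. Here $x^\star$ minimizes $\Phi$. Condition on the state before an iteration, and put
$$\xi=\tilde g-\nabla\Phi(w),\qquad\delta(u)=\Phi(u)-\Phi^\star+\langle\xi,u-x^\star\rangle.$$
Then $\bar g:=\mathbb Eg=\nabla\delta(x)$ and $\gamma\,\mathbb E\|g-\bar g\|^2\le\frac\nu4D_\Phi(w,x)$. Smoothness, expansion of the square and convexity give, respectively,
$$\mathbb E\delta(y^+)\le\delta(x)-\gamma\|\bar g\|^2+\tfrac\gamma{16}\mathbb E\|g\|^2,$$
$$\tfrac{\alpha^2}{2\gamma}\big(\mathbb E\|z^+-x^\star\|^2-\|z-x^\star\|^2\big)=-\alpha\langle\bar g,z-x^\star\rangle+\tfrac\gamma2\mathbb E\|g\|^2,$$
$$\delta(x)-\alpha\langle\bar g,z-x^\star\rangle\le(1-\alpha-\beta)\delta(y)+\beta\delta(w)-\beta D_\Phi(w,x).$$
The last line uses $\alpha,\beta\le\frac12$. With $R=\frac\nu4D_\Phi(w,x)+\frac\gamma4\mathbb E\|g\|^2$, their sum yields
$$\mathbb E\Big[\delta(y^+)+\tfrac{\alpha^2}{2\gamma}\|z^+-x^\star\|^2\Big]\le(1-\alpha-\beta)\delta(y)+\beta\delta(w)+\tfrac{\alpha^2}{2\gamma}\|z-x^\star\|^2-R.$$

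The increment $\xi^+-\xi$ is centered given $y^+$ and $w^+$. Replacing $\xi$ by $\xi^+$ therefore leaves the expectations of $\delta(y^+)$ and $\delta(w^+)$ unchanged. Moreover,
$$0\le\mathbb E\|\xi^+\|_{H^{-1}}^2-\|\xi\|_{H^{-1}}^2\le\frac{4\nu}{bB}\,\mathbb E\big[D_\Phi(y^+,x)+D_\Phi(w,x)\big]\le\frac{16R}{bB}.$$
Since $\mathbb E\delta(w^+)=(1-\frac1b)\delta(w)+\frac1b\mathbb E\delta(y^+)$, the potential
$$\Psi=(1-\beta)\delta(y)+\beta b\,\delta(w)+\tfrac{\alpha^2}{2\gamma}\|z-x^\star\|^2+\tfrac{bB}{16}\|\xi\|_{H^{-1}}^2$$
satisfies $\mathbb E\Psi^+\le\Psi-\alpha\delta(y)$.

Strong convexity and Young's inequality give $\delta(u)\ge\frac12(\Phi(u)-\Phi^\star)-\kappa\|\xi\|_{H^{-1}}^2$. We sum over the iterations, using that $\mathbb E\|\xi_t\|_{H^{-1}}^2$ is nondecreasing and that $1-\beta+\beta b\le2\nu b$:
$$\frac\alpha2\sum_{t<T}\mathbb E[\Phi(y_t)-\Phi^\star]+\Big(\frac{bB}{16}-(\alpha T+2\nu b)\kappa\Big)\mathbb E\|\xi_T\|_{H^{-1}}^2\le\Psi_0\le4\nu b\,(\Phi(x_0)-\Phi^\star).$$
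As $32\nu b\le\alpha T\le33\nu b$, the second term is nonnegative. Jensen's inequality concludes. ∎

**Proof of Theorem 2.** After the scaling step, Lemma 6 shows that Proposition 3 applies to $f$ with $\nu=1$, $b=\min(n,\kappa)$ and $L=\min(\rho,8\kappa)$. Each run has expected cost $O(n+\Gamma)$. Perform $\lceil\log_4(10/\varepsilon)\rceil$ runs, and stop early if their cost exceeds ten times its expectation. The scaling step, the accuracy and the budget each fail with probability at most $1/10$. ∎

**Proposition 4.** *Assume the hypotheses of Theorem 3 with $\rho\le8\kappa$, and let $V(x)=\langle\nabla f(x),x-x^\star\rangle$. From any $x_0$, one can compute $x'$ with $\mathbb EV(x')\le V(x_0)/4$ at expected cost $O(\kappa^{1/4}(n+\kappa)\log(2\kappa))$.*

*Proof.* Let $\lambda=\kappa^{-1/4}$ and $N=\lceil8/\lambda\rceil$. Draw $\iota$ uniformly and set $w_0=z_0=x_0$. For $t<N$, let $z_{t+1}$ approximately minimize
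$$\Phi(u)=f(\lambda u+(1-\lambda)w_t)+D_{f_\iota}(u,z_t),$$
and set $w_{t+1}=\lambda z_{t+1}+(1-\lambda)w_t$. Return a uniform point among $w_1,\dots,w_N$.

The term $D_{f_\iota}$ is common to all components of $\Phi$, so it adds no variance. By Lemma 6, Proposition 3 applies with $L=16\kappa$, $\nu=\lambda^2$ and $b=\sqrt\kappa$. Each run costs $O(n+\kappa)$ in expectation.

Let $U_t=(1-\lambda)(f(w_t)-f^\star)+D_{f_\iota}(x^\star,z_t)$. Averaging over $\iota$ gives $\mathbb EU_0\le V(x_0)$. We have $\lambda(z_{t+1}-x^\star)=\lambda(w_{t+1}-x^\star)+(1-\lambda)(w_{t+1}-w_t)$. Convexity and the three-point identity then give
$$\lambda V(w_{t+1})+U_{t+1}-U_t\le\langle\nabla\Phi(z_{t+1}),z_{t+1}-x^\star\rangle\le\sqrt{8\kappa\,\epsilon_t\,U_{t+1}}\le\frac{U_{t+1}}{4N}+8N\kappa\epsilon_t,$$
where $\epsilon_t=\Phi(z_{t+1})-\Phi^\star$. The middle step uses $\|\nabla\Phi(z_{t+1})\|_{H^{-1}}^2\le4\epsilon_t$ and $\|z_{t+1}-x^\star\|_H^2\le2\kappa U_{t+1}$.

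Since $\Phi^\star\ge f^\star$, convexity also gives $\Phi(z_t)-\Phi^\star\le\kappa U_t$. So $O(\log(2\kappa))$ runs started from $z_t$ achieve $\mathbb E\epsilon_t\le\mathbb EU_t/(32N^2\kappa)$. Then
$$\lambda\,\mathbb EV(w_{t+1})+\mathbb EU_{t+1}-\mathbb EU_t\le\frac{\mathbb EU_t+\mathbb EU_{t+1}}{4N}.$$
Hence $\mathbb EU_t\le\big(\frac{4N+1}{4N-1}\big)^N\mathbb EU_0\le2\,\mathbb EU_0$. Summing gives $\lambda\sum_{t<N}\mathbb EV(w_{t+1})\le2V(x_0)$, and $\lambda N\ge8$. ∎

**Proof of Theorem 3.** After the scaling step, it suffices to halve the expected gap $\Delta=f(x_0)-f^\star$ at expected cost $O(n+\kappa^{5/4}\log^2(2\kappa))$. We then conclude as for Theorem 2.

Let $\ell_i=f_i+\langle\nabla f(x_0)-\nabla f_i(x_0),\cdot\rangle$. These functions average to $f$. Let $\hat x$ minimize the mean of $B=\lceil36\kappa\rceil$ independent uniform draws among them.

We use a stability argument in the manner of [21]. Let $\hat x'$ be the minimizer after one more draw $\ell$ is added. By convexity and strong convexity,
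$$\ell(\hat x)-\ell(\hat x')\le\|\nabla\ell(\hat x)\|_{H^{-1}}\|\hat x-\hat x'\|_H\le\frac\kappa{B+1}\|\nabla\ell(\hat x)\|_{H^{-1}}^2.$$
We have $\mathbb E\ell(\hat x)=\mathbb Ef(\hat x)$, and $\mathbb E\ell(\hat x')\le f^\star$ by symmetry of the $B+1$ draws. With $e=\mathbb Ef(\hat x)-f^\star$, Lemma 6 gives $e\le(e+\Delta)/9$. So $e\le\Delta/8$ and $\mathbb E\|x_0-\hat x\|_H^2\le5\kappa\Delta$.

The sampled problem has $O(\kappa)$ components. Its function $V$ lies between $\|x-\hat x\|_H^2/\kappa$ and $\|x-\hat x\|_H^2$. Thus $O(\log(2\kappa))$ applications of Proposition 4 produce $\tilde x$ with $\mathbb E\|\tilde x-\hat x\|_H^2\le\Delta/4$. By smoothness,
$$\mathbb Ef(\tilde x)-f^\star\le2e+\mathbb E\|\tilde x-\hat x\|_H^2\le\Delta/2.\qquad∎$$

## Appendix B. Helper Lemmas

**Lemma 5.** *With the notation of Section III,*
$$\tfrac12c'^2+\sum_{l=1}^mu_{i,l}^2=m\sum_{l=1}^me_{i,l}^2+(y_{i,m}-c')^2.$$

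*Proof.* Put $z_l=y_{i,l}-c'$. Since $1/\gamma_{l-1}=1/\gamma_l+1/m$, completing the square gives
$$m(z_l-z_{l-1})^2+\gamma_lz_l^2=u_{i,l}^2+\gamma_{l-1}z_{l-1}^2.$$
Sum over $l$, with $\gamma_0=\frac12$, $\gamma_m=1$ and $z_0=-c'$. ∎

**Lemma 6** ([15, Theorem 2.1.5], [2]). *Under Assumptions 1 and 2, for all $x,y$,*
$$\|\nabla f_i(y)-\nabla f_i(x)\|_{H^{-1}}^2\le2D_{f_i}(y,x),$$
$$\tfrac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)+\nabla f(y)\|_{H^{-1}}^2\le4(f(x)-f^\star)+4(f(y)-f^\star).$$

These are the cited Euclidean inequalities after the change of variables $x\mapsto H^{1/2}x$.

**Lemma 7.** *Let $u:\mathbb R^d\to\mathbb R$ be Lipschitz and $\zeta\sim\mathcal N(0,I)$. Then*
$$\mathbb E[\zeta_ju]=\mathbb E\,\partial_ju,\qquad\operatorname{Var}u\le\mathbb E\|\nabla u\|^2,\qquad\mathbb E[\zeta_j^2u^2]\le2\,\mathbb Eu^2+4\,\mathbb E(\partial_ju)^2.$$

*Proof.* The first two statements are Gaussian integration by parts and the Gaussian Poincaré inequality. Integration by parts also gives
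$$\mathbb E[\zeta_j^2u^2]=\mathbb E[u^2+2\zeta_ju\,\partial_ju]\le\mathbb Eu^2+\tfrac12\mathbb E[\zeta_j^2u^2]+2\,\mathbb E(\partial_ju)^2.\qquad∎$$
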